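# Rook at Every Radius: Sharp Accuracy of the Curvature-Matched Bethe Map

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rook optimizer replaces the Gibbs marginals of a random $n\times n$ permutation matrix by a fractional-Bethe map. Its accuracy theorem covers scores of Frobenius norm $r<1/3$ and bounds the error by $O(n^{3/2}r^2)$. We determine the worst-case error up to absolute constants, for every width $n\ge3$ and every radius, for both the raw and the signed map. On the unit ball the errors are $\Theta(r^2/n^4)$ and $\Theta(r^3/n^4)$, and for large widths no entrywise entropy improves the signed rate. At larger radii the error has a plateau of height $1/n$, and it tends to zero exactly when $2\log n-r\to\infty$. The quadratic and cubic bounds therefore hold for all scores, with optimal constants of order $\log^{-2}n$ and $\log^{-3}n$. We also treat RMS-normalized scores with independent entries at any fixed temperature. There Rook has error at most $n^{-2+o(1)}$, while Sinkhorn has error at least $n^{-1-o(1)}$.

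## 1. Introduction

A tractable duality map is useful as far as it follows the exact one. For a routing block in the Birkhoff polytope $\mathcal B_n$, the exact map and its Rook approximation [1] are

$$M(S)=\frac{\sum_P e^{\langle S,P\rangle}P}{\operatorname{per}(e^S)},\qquad R(S)=\arg\max_{B\in\mathcal B_n}\{\langle S,B\rangle+H(B)\}.\tag{1}$$

Here $P$ ranges over permutation matrices, $\theta=(n-1)/n$, and

$$H(B)=-\sum_{ij}B_{ij}\log B_{ij}+\theta\sum_{ij}(1-B_{ij})\log(1-B_{ij}).$$

The optimizer uses the signed map $A_R(S)=\frac12(R(S)-R(-S))$ in place of its exact analogue $A_M$.

Theorem 4 of [1] bounds $M-R$ quadratically, with a constant larger than $4n^{3/2}$, and $A_M-A_R$ cubically, with an unevaluated constant. Both bounds require $\|S\|_F<1/3$. They leave open whether accuracy improves with width, where it breaks down, and what happens for normalized scores, whose norm is of order $n$.

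Our contributions are a decomposition of the error into a path term and a finite-width term (Sections 2 and 3); matching upper and lower bounds at every radius, with an optimality statement among entrywise entropies (Section 4); and an operator-norm bound that reaches normalized scores (Section 5). All results concern the exactly solved map. The appendices contain the longer proofs.

## 2. A defect for the exact marginals

Let $U=\mathbf 1\mathbf 1^\top/n$, and let $\Pi$ be the orthogonal projection onto *tangent* matrices, those with zero row and column sums. Both maps depend only on $\Pi S$. Scalar functions, quotients and the product $\circ$ act entrywise, and $\|\cdot\|_1,\|\cdot\|_{\max}$ are entrywise norms. Constants $c,C>0$, including those in $O(\cdot)$ and $\asymp$, are absolute unless a parameter appears as a subscript. We write $n_0$ for a large absolute constant.

The Bethe entropy, which is $H$ with $\theta$ replaced by $1$, is concave on $\mathcal B_n$ [18]. Since $H$ is $\theta$ times that entropy plus $1/n$ times Shannon entropy, its maximizer in (1) is unique and positive. Put $\psi(b)=b(1-b)^\theta$. For positive $B\in\mathcal B_n$, stationarity reads

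$$B=R(S)\iff \Pi\log\psi(B)=\Pi S.\tag{2}$$

The *defect* measures how far the exact marginals are from solving this equation:

$$\Delta=\Pi\big(\log\psi(M(S))-S\big).\tag{3}$$

The derivative $h(b)=(\log\psi)'(b)=1/b-\theta/(1-b)$ equals $n-1$ at $b=1/n$. Also $M(S)=U+\Pi S/(n-1)+O_n(\|S\|_F^2)$ [1, Proposition 1]. The curvature match of [1] thus says that $\Delta=O_n(\|S\|_F^2)$.

**Lemma 1 (Defect controls error)** *If $\|M\|_{\max}\le\beta\le1/8$ and $\|\Delta\|_F<1/3$, then $\|M-R\|_F\le3\beta\|\Delta\|_F$.*

**Proof** Suppose $D=R-M\ne0$, and let $g(t)$ be the objective in (1) at $M+tD$. Concavity gives $g'\ge0$ on $[0,1]$, and $g'(0)=-\langle\Delta,D\rangle$. Up to $t_0=\min(1,\beta/\|D\|_F)$ all entries are at most $2\beta$, where $h\ge1/(3\beta)$. Hence $0\le g'(t_0)\le\|\Delta\|_F\|D\|_F-t_0\|D\|_F^2/(3\beta)$. This gives $\min(\|D\|_F,\beta)\le3\beta\|\Delta\|_F<\beta$. ∎

## 3. Signed matchings and the path–width decomposition

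Regard a complex matrix $Y$ as edge weights on $K_{n,n}$, with rows $i$ and columns $j$ as distinct vertices. For a set $N$ of edges, $Y^N$ is the product of their weights. Let $\Sigma_k(Y)$ be the total weight of the $k$-edge matchings, and let $\mu(Y)=\sum_k\Sigma_k(Y)$. Write $Y-I$ for $Y$ with all edges at the vertices $I$ set to zero, and $Y\setminus ij$ for $Y$ with one entry set to zero. Define

$$\pi_I=\frac{\mu(Y-I)}{\mu(Y)},\qquad m_{ij}=Y_{ij}\pi_{ij}=1-\frac{\mu(Y\setminus ij)}{\mu(Y)},\qquad \chi_{ij}=\frac{\pi_i\pi_j}{\pi_{ij}(1-m_{ij})},$$

and let $\pi$ be the matrix $(\pi_{ij})$. The standard subpermanent expansion [1, Theorem 6] is

$$f(Y):=\frac{n^n}{n!}\operatorname{per}(U+Y)=\sum_{k=0}^n\ell_k\Sigma_k(Y),\qquad \ell_k=\frac{n^k(n-k)!}{n!}.\tag{4}$$

Put $w=\nabla f/f$. If $U+Y$ is a positive diagonal scaling of $e^S$, then $M=(U+Y)\circ w$ and $\Delta=\Pi(\log w+\theta\log(1-M))$. We use these formulas for complex $Y$ as well.

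The Heilmann–Lieb path identity [11] gives

$$1-\chi_{ij}=\sum_{\mathfrak p}\frac{Y^{\mathfrak p}\,\mu(Y-\mathfrak p)^2}{\mu(Y\setminus ij)\,\mu(Y-i-j)},\tag{5}$$

where $\mathfrak p$ ranges over simple paths from $i$ to $j$ with at least three edges. To see this, superpose a matching of $Y\setminus ij$ with one of $Y-i-j$ and switch the alternating path starting at $i$. The pairs whose path does not end at $j$ correspond bijectively to the terms of $\mu(Y-i)\mu(Y-j)$.

**Proposition 2 (Path–width decomposition)** *Let $\|Y\|_+=\|Y\|_F+\|Y\mathbf 1\|_2+\|Y^\top\mathbf 1\|_2+|\mathbf 1^\top Y\mathbf 1|$. There is an absolute $c_1>0$ such that, for $n\ge n_0$ and $\|Y\|_+\le c_1$,*

$$\boxed{\Delta=-\Pi\log\chi+\Gamma_2(Y)+\Gamma_3(Y),\qquad \|\Gamma_k(Y)\|_F\le \frac Cn\|Y\|_+^k,}\tag{6}$$

*where $\Gamma_2$ is a homogeneous quadratic polynomial. Moreover $\|w-1\|_{\max}\le C\|Y\|_+$.*

For a tangent score of norm one, $Y=(e^S-1)/n$ has norm $O(1/n)$. The path term is cubic in $Y$, and the width term is quadratic with an extra factor $1/n$. Both are $O(n^{-3})$, and Lemma 1 gains one more factor $1/n$.

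## 4. The error at every radius

Let $\mathcal E_n(r)$ and $\mathcal E_n^\pm(r)$ be the suprema of $\|M(S)-R(S)\|_F$ and $\|A_M(S)-A_R(S)\|_F$ over $\|S\|_F\le r$. The RMS distance between the two RMS-normalized directions is

$$\delta(S)=\left\|\frac{A_M(S)}{\|A_M(S)\|_F}-\frac{A_R(S)}{\|A_R(S)\|_F}\right\|_F.$$

Define the continuous profile

$$\omega_n(r)=\begin{cases}\min(r,1)^2\,e^{3r}/n^4,&0<r\le\log n,\\ 1/n,&\log n\le r\le\frac32\log n,\\ e^{2r}/n^4,&\frac32\log n\le r\le2\log n,\\ \min\{r/(2\log n),\sqrt n\},&r\ge2\log n.\end{cases}\tag{7}$$

**Theorem 3 (Global accuracy, sharp in width and radius)** *For all $n\ge3$ and $r>0$,*

$$\boxed{\mathcal E_n(r)\asymp\omega_n(r),\qquad \mathcal E_n^\pm(r)\asymp\min(r,1)\,\omega_n(r).}\tag{8}$$

*For tangent $S$ with $0<\|S\|_F\le1$, also $\delta(S)\le C\|S\|_F^2/n^3$.*

On the ball treated in [1], this lowers the quadratic constant by a factor of order $n^{11/2}$. A single large entry attains the first two regimes, one $2\times2$ block attains the third, and many disjoint blocks attain the fourth. Maximizing (8) against $r^2$ and $r^3$ removes the radius hypothesis altogether.

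**Corollary 4 (Optimal global constants and threshold)** *For all $n\ge3$ and all $S$,*

$$\|M(S)-R(S)\|_F\le\frac{C\|S\|_F^2}{\log^2n},\qquad \|A_M(S)-A_R(S)\|_F\le\frac{C\|S\|_F^3}{\log^3n},$$

*and both constants have optimal order. Each of $\mathcal E_n(r_n)$ and $\mathcal E^\pm_n(r_n)$ tends to zero if and only if $2\log n-r_n\to\infty$.*

Sinkhorn already fails at half this radius. For the score with single nonzero entry $S_{11}=\log n$, its $(1,1)$ entry tends to the root $(3-\sqrt5)/2$ of $b=(1-b)^2$, whereas $M_{11}\to1/2$. Near the origin, no further tuning of the entropy improves the signed rate.

**Proposition 5 (Optimality among entrywise entropies)** *Let $n\ge n_0$ and $0<r\le1$. Replace $H$ in (1) by $\sum_{ij}\phi(B_{ij})$, where $\phi$ is continuous and strictly concave on $[0,1]$ and may depend on $n$ and $r$. The worst-case signed error on $\|S\|_F\le r$ is at least $cr^3/n^4$.*

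## 5. Guarantees for normalized scores

At relative temperature $\rho$, Rook turns a momentum $G$ into the score $S=\Pi G/(\rho\,\mathrm{RMS}(\Pi G))$, of norm $n/\rho$. Theorem 3 rules out uniform accuracy on a ball that large. A spectral condition on the Sinkhorn matrix, which can be checked without computing a permanent, restores it.

**Theorem 6 (Quadratic accuracy in operator norm)** *For every $K>0$ there are $c_K,C_K>0$ with the following property. Let $B$ be the doubly stochastic scaling of $e^S$. If $n\ge C_K$, $\|B-U\|_F\le K$ and $\|B-U\|_{\rm op}\le c_K$, then*

$$\|M(S)-R(S)\|_F\le C_K\,\|B\|_{\max}\,\|B-U\|_{\rm op}^2.\tag{9}$$

**Corollary 7 (Separation from Sinkhorn)** *Fix $\rho,\eta>0$ and a sub-Gaussian law with mean zero and variance one. Let $G$ have independent entries with this law, and let $S$ be its normalized score. With probability tending to one as $n\to\infty$,*

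$$\|M(S)-R(S)\|_F\le n^{-2+\eta},\qquad \delta(S)\le n^{-2+\eta},\qquad \|M(S)-B\|_F\ge n^{-1-\eta}.$$

This includes the temperature $\rho=1$ used for training in [1].

## 6. Related work

The closest result is Theorem 4 of [1], and the coefficient $\theta$ and its curvature match come from that paper. The fractional entropy is due to Chertkov and Yedidia [6], and Bethe concavity to Vontobel [18]. For the *value* of the permanent, the worst-case Bethe ratio is known [3], and loop calculus [19] and recent work [2, 7, 16] relate the gap to cycles. Our cycle estimates follow the same intuition for marginals.

McCullagh [15] approximates permanents of dense doubly stochastic matrices by a determinant. Li [14] sharpens the remainder under small line norms, and Duan, Lyu and Powell [8] prove limit theorems for Gibbs permutations with continuous costs. These results assume entries of order $1/n$ and do not concern the fractional map.

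Comparing a permanent with a signed matching model is central in [14] and in Koehler and Leung [12], who also note a heuristic link to the Bethe approximation. Working in a complex zero-free region follows Barvinok [4]. Appendix A uses a probabilistic form of the familiar encoding of matchings by variables with square zero, and Appendix B uses a Doeblin minorization.

## 7. Limitations

The constants are not optimized, so the bounds give no useful numerical certificate at width four. The direction bound and Corollary 7 come without matching lower bounds for Rook. Independent entries model gradient noise, and momenta with a strong low-rank component can violate the hypothesis of Theorem 6. We make no claim about training loss.

## Appendix A. The finite-width correction

**A bounded representation.** Attach to each vertex $v$ an independent variable $\zeta_v=2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on the circle. Then $\mathbb E\zeta_v=1$ and $\mathbb E\zeta_v^k=0$ for $k\ge2$. The variables $x_i=\zeta_i-1$ and $y_j=\zeta_j-1$ are centered and bounded by $3$, with $\mathbb E|x_i|^2=3$ and $\mathbb Ex_i^2=-1$.

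Put $Q=\sum_{ij}Y_{ij}\zeta_i\zeta_j$. Monomials that repeat a vertex have mean zero, so

$$\Sigma_k(Y-I)=\frac1{k!}\,\mathbb E\Big[Q^k\prod_{v\in I}\zeta_v\Big].\tag{10}$$

Set $\ell_k=1$ for $k>n$. From $\ell_k\le e^k$ and $1-1/\ell_k\le\binom k2/n$ we get $0\le\ell_k-1\le6^k/n$. Therefore $F(z)=\sum_k\ell_kz^k/k!$ satisfies $|F(z)-e^z|+|F'(z)-e^z|\le7e^{6|z|}/n$. By (4) and (10),

$$\mu=\mathbb Ee^Q,\qquad f=\mathbb EF(Q),\qquad \partial_{ij}f=\mathbb E[\zeta_i\zeta_jF'(Q)].$$

The Hanson–Wright inequality [17] states that, for independent centered real $\xi_k$ bounded by $3$ and real $A$,

$$\Pr\big(|\xi^\top A\xi-\mathbb E\xi^\top A\xi|>t\big)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|_{\rm op}\}\big).$$

Write $Q=\mathbf 1^\top Y\mathbf 1+x^\top Y\mathbf 1+\mathbf 1^\top Yy+x^\top Yy$, and split $x,y,Y$ into real and imaginary parts. Apply Hoeffding's inequality to the linear forms, Hanson–Wright to the bilinear forms, and then Hölder's inequality. For an absolute $c_0>0$ this gives

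$$\mathbb Ee^{12|Q|}\le Ce^{C\|Y\|_+^2}\qquad\text{whenever }\|Y\|_{\rm op}\le c_0.\tag{11}$$

Since $e^{uz}-1\le ue^z$ for $u\in[0,1]$ and $z\ge0$, rescaling also gives $\|e^Q-1\|_{L^2}\le C\|Y\|_+$ when $\|Y\|_+\le c_0$.

Write $\mathbb E_*X=\mathbb E[Xe^Q]/\mu$, and put $p_i=\mathbb E_*x_i$, $q_j=\mathbb E_*y_j$ and $s_{ij}=\mathbb E_*[x_iy_j]$. Then $\pi_i=1+p_i$, $\pi_j=1+q_j$ and $\pi_{ij}=1+p_i+q_j+s_{ij}$.

**Lemma 8 (Width correction)** *Suppose $\|Y\|_F\le\Lambda$, $\mathbb Ee^{12|Q|}\le\Lambda$ and $|\mu|\ge1/2$, and that $\|Y\|_{\max},\|p\|_2,\|q\|_2,\|s\|_{\max}\le1/10$. For $n\ge C_\Lambda$ we have $\|w-\pi\|_{\max}\le C_\Lambda/n$, and $\Gamma:=\Delta+\Pi\log\chi$ satisfies $\|\Gamma\|_F\le C_\Lambda/n$.*

**Proof** Define $\|X\|_{\mathsf a}$ as the infimum of $|t|+\|u\|_2+\|v\|_2+\|Z\|_F$ over all representations $X_{ij}=t+u_i+v_j+Z_{ij}$. Expanding a product shows that this norm is submultiplicative under $\circ$. It dominates both $\|X\|_{\max}$ and $\|\Pi X\|_F$.

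The variables $1,x_i,y_j,x_iy_j$ are orthogonal. Bessel's inequality therefore gives $\|(\mathbb E[\zeta_i\zeta_j\Xi])_{ij}\|_{\mathsf a}\le C\|\Xi\|_{L^2}$ for any $\Xi$. We have $|f-\mu|\le7\Lambda/n$. Taking $\Xi=e^Q/\mu$ and $\Xi=F'(Q)/f-e^Q/\mu$ yields

$$\|\pi\|_{\mathsf a}\le C_\Lambda,\qquad\|w-\pi\|_{\mathsf a}\le C_\Lambda/n.$$

Likewise $\|s\|_F\le C_\Lambda$. Since $M-m=w/n+Y\circ(w-\pi)$, also $\|M-m\|_{\mathsf a}\le C_\Lambda/n$.

A geometric series gives $\|1/(\pi-s)\|_{\mathsf a}\le2$, and $\|1/\pi-1/(\pi-s)\|_F\le2\|s\|_F$. Moreover $\|1/(1-m)\|_{\mathsf a}\le1+2\|m\|_F\le C_\Lambda$. Thus $w/\pi$ and $(1-M)/(1-m)$ lie within $C_\Lambda/n$ of $1$ in $\|\cdot\|_{\mathsf a}$, and their logarithms have norm at most $C_\Lambda/n$. The claim follows from

$$\Gamma=\Pi\Big[\log\frac w\pi+\theta\log\frac{1-M}{1-m}-\frac1n\log(1-m)\Big].\qquad\blacksquare$$

**Decomposition (Proposition 2).** For small $c_1$, the bound on $e^Q-1$ and Bessel's inequality verify the hypotheses of Lemma 8 on the complex ball $\|Y\|_+\le2c_1$, with $\Lambda$ absolute. So $\Gamma$ is holomorphic there and bounded by $C/n$.

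For real $Y\to0$, the curvature match gives $\Delta=O_n(\|Y\|_F^2)$, and (5) gives $\log\chi=O_n(\|Y\|_F^3)$. Hence the constant and linear Taylor terms of $\Gamma$ vanish. Cauchy's estimates along complex lines bound its quadratic term $\Gamma_2$ and the remainder $\Gamma_3$ as claimed. They also bound $w-1$, which is bounded on the ball and vanishes at zero. ∎

## Appendix B. Upper bounds in Theorem 3

We take $S$ tangent with $\|S\|_F\le r$. Until the last paragraph, $n\ge n_0$.

**Large radii.** For $b\in[0,1]$,

$$b\log(nb)-b+\tfrac1n\ge(\log n-1)(b-\tfrac1n)^2,\qquad (1-b)\log\tfrac{1-b}\theta+b-\tfrac1n\le\tfrac1\theta(b-\tfrac1n)^2.$$

For the first inequality, the left side divided by $(b-1/n)^2$ decreases in $b$ by Taylor's integral formula, so it suffices to check $b=1$. The second follows from $\log z\le z-1$. Summing over entries gives

$$(\log n-2)\|R-U\|_F^2\le H(U)-H(R)\le\langle S,R-U\rangle.$$

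Let $\mathcal D$ be the relative entropy of the Gibbs law with respect to the uniform law. By Jensen's inequality, $\mathcal D\le\langle S,M-U\rangle$. The inequality $\operatorname{per}A\le n!\,n^{-n/2}\prod_i\|A_{i\cdot}\|_2$ of [5] gives $\operatorname{per}\sqrt{nM}\le n!$. The Gibbs variational principle then gives $\mathcal D\ge\frac12\sum M_{ij}\log(nM_{ij})\ge\frac12(\log n-1)\|M-U\|_F^2$. Hence

$$\|M-U\|_F+\|R-U\|_F\le Cr/\log n.\tag{12}$$

Since $\mathcal B_n$ has diameter $\sqrt{2n}$, this proves the bound in the fourth regime.

**Heavy and light edges.** Fix a small absolute $\kappa>0$ and assume $r\le2\log(\kappa n)$. Put $a=e^S/n$ and $Y=a-U$. Call an edge *heavy* if its score exceeds $\log(\kappa n)$, and *light* otherwise. There are at most three heavy edges.

Let $L$ be the light part of $Y$, and write $nL=S+V$. The function $(e^z-1-z)/z^2$ is positive and increasing, so $\|V\|_1\le4\kappa n+3r\le5\kappa n$. Since $\|V\|_+\le4\|V\|_1$,

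$$\|L\|_+\le21\kappa,\qquad \max_v\sum_u|L_{vu}|\le r/\sqrt n+5\kappa\le1/4.\tag{13}$$

Put $T=\min(1,4|Y|)$. Every $Y'$ obtained from $Y$ by zeroing entries satisfies

$$0<\mu(Y'-v)\le2\mu(Y'),\qquad |Y'_{vu}|\,\mu(Y'-v-u)\le T_{vu}\,\mu(Y').\tag{14}$$

To prove this, induct on the number of nonzero entries in the recursion $\mu(Y')=\mu(Y'-v)+\sum_uY'_{vu}\mu(Y'-v-u)$. Negative edges are light, so their terms total at most $\frac12\mu(Y'-v)$ in absolute value. This gives the first claim and shows that each positive term of the sum is at most $\mu(Y')$. Using the first claim twice gives the factor $4|Y_{vu}|$, which equals $T_{vu}$ on negative edges.

In (5), apply (14) successively to the odd edges of $\mathfrak p$ in $Y\setminus ij$, and to its even edges in $Y-i-j$. The result is

$$|1-\chi_{ij}|\le W_{ij}:=\sum_{\mathfrak p}T^{\mathfrak p}.\tag{15}$$

**Small radii.** Let $r\le\log(\kappa n)$ and $u=\|S\|_{\max}$. Since $\|e^S-1-S\|_1\le e^r-1-r$, we have $\|Y\|_+\le4(e^r-1)/n\le4\kappa$, so Proposition 2 applies. Bounding paths by walks gives $\|W\|_F\le\sum_{k\ge1}\|T\|_F^{2k+1}\le C\|Y\|_F^3$. We claim that

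$$e^u\|W\|_F\le C\min(r,1)^3e^{3r}/n^3.\tag{16}$$

This is immediate for $r\le1$. For $r>1$ and $u\le r/\sqrt2$, use $\|Y\|_F\le re^u/n$ and $r^3e^{\sqrt8r}\le Ce^{3r}$.

In the remaining case, remove an entry of $S$ of largest modulus. The rest has norm $t\le\sqrt{r^2-u^2}\le u$. The corresponding part $T'$ of $T$ has $\|T'\|_F\le4e^t/n$, and $\|T\|_F\le8e^u/n$. At least two of the first three edges of any path belong to $T'$, so $\|W\|_F\le C\|T\|_F\|T'\|_F^2$. Now $2u+2t\le\sqrt8r$ proves (16).

For small $\kappa$, Lemma 1 applies with $\beta=2e^u/n$. Together with (6), (15) and (16), it gives

$$\|M-R\|_F\le\frac{Ce^u}{n}\Big(\|W\|_F+\frac{(e^r-1)^2}{n^3}\Big)\le C\omega_n(r).$$

**The signed map on the unit ball.** Let $\|S\|_F=r\le1$. The matrices $Y$ associated with $\pm S$ equal $\pm S/n+O(r^2/n)$ in $\|\cdot\|_+$. Since $\Gamma_2$ is quadratic, (6) and (16) give $\|\Delta(S)-\Delta(-S)\|_F\le Cr^3/n^3$.

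The entries of $M=a\circ w$, and hence those of $R$, lie in $[1/(4n),4/n]$ and equal $(1+O(r))/n$. By (2), (3) and the mean value theorem, $\Delta=\Pi(\bar h\circ(M-R))$ with $\bar h_{ij}=n-1+O(nr)$. Thus

$$\|M-R-\Delta/(n-1)\|_F\le Cr^3/n^4.$$

Subtracting the same relation at $-S$ gives $\|A_M-A_R\|_F\le Cr^3/n^4$. Subtracting (2) at $S$ and $-S$, and using $|h|\le4n$, gives $\|A_R\|_F\ge r/(4n)$. Therefore $\delta\le2\|A_M-A_R\|_F/\|A_R\|_F\le Cr^2/n^3$.

**Intermediate radii.** Marginals may now be close to one, so Lemma 1 no longer applies. We first compare with the classical Bethe equations. Put $\epsilon=1/n+e^{2r}/n^4$, and let $C_1$ be a large absolute constant, chosen after $\kappa$.

**Lemma 9 (Bethe comparison)** *Let $r\le2\log n-C_1+1$. If $B\in\mathcal B_n$ is positive and $\Pi\log(B\circ(1-B))=S$, then $\|M(S)-B\|_F\le C\epsilon$ and $1-M_{ij}\le C(1-B_{ij})$.*

**Proof** *Step 1: cycles.* We show that

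$$\|T\|_F+\|W\|_F\le C,\qquad\langle T,W\rangle\le C\epsilon.\tag{17}$$

Dividing the heavy entries of $T$ by $100$ gives a matrix of Frobenius norm at most $1/2$. It changes the weight of each simple path or cycle by a bounded factor. Bounding paths by walks proves the first estimate.

The quantity $\langle T,W\rangle$ sums the $T$-weights of cycles, each multiplied by its length. Call an edge *minor* if $|S_{ij}|\le\frac14\log n$. The minor part $T'$ of $T$ has $\|T'\|_F\le4rn^{-3/4}$. Cycles with at least two minor edges therefore contribute at most $C\sum_kk^32^{-k}\|T'\|_F^2=O(1/n)$.

At most $64$ edges are not minor, and every other cycle has all its vertices on these edges. There are $O(1)$ such cycles. Keeping four edges of each and applying Cauchy–Schwarz to their scores bounds its weight by $Ce^{2r}/n^4$. This proves (17).

*Step 2: removing the factors $\ell_k$.* Let $Y'$ be one of $Y$, $Y-i-j$ and $Y\setminus ij$, with light part $L'$. Summing over matchings $N$ of its heavy edges,

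$$\Sigma_k(Y')=\sum_NY^N\,\Sigma_{k-|N|}(L'-N).$$

Zeroing a row or column at most doubles $\|\cdot\|_+$, and zeroing an entry at most quadruples it. So $\|L'-N\|_+\le2^8\cdot21\kappa$. For small $\kappa$, Appendix A gives $\mu(L'-N)\ge1/2$ and $\sum_k6^k|\Sigma_k(L'-N)|\le C$. Heavy weights are positive, so

$$\sum_k6^k|\Sigma_k(Y')|\le C\sum_NY^N\le C\mu(Y').$$

It follows that $f(Y)$, $\partial_{ij}f(Y)$ and $f(Y\setminus ij)$ equal $\mu(Y)$, $\mu(Y-i-j)$ and $\mu(Y\setminus ij)$, respectively, up to factors $1+O(1/n)$. Now $(1-M_{ij})f=f(Y\setminus ij)-\partial_{ij}f/n$, and $\mu(Y-i-j)\le4\mu(Y\setminus ij)$. Hence

$$M_{ij}=a_{ij}\pi_{ij}(1+O(1/n)),\qquad 1-M_{ij}=(1-m_{ij})(1+O(1/n)).\tag{18}$$

The same estimate gives $\sum_i\pi_i=\sum_j\pi_j=n-\sum_kk\Sigma_k/\mu=n+O(1)$. Since $a_{ij}\le1$ on light edges, it also gives

$$\operatorname{per}(e^S)/n!\asymp\max\{a^N:\ N\text{ any matching with }0\le|N|\le3\}.\tag{19}$$

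*Step 3: approximate messages.* For each directed edge put $z_{v\to u}=\pi_v/(1-m_{vu})$, which lies in $(0,2]$ by (14). The deletion recursion and the definition of $\chi$ give

$$\frac1{z_{v\to u}}=1+\sum_{t\ne u}Y_{vt}\frac{\pi_{vt}}{\pi_v},\qquad z_{t\to v}=\chi_{vt}\frac{\pi_{vt}}{\pi_v}.$$

Using (14) in $Y\setminus vu$ and then (15),

$$\Big|z_{v\to u}\Big(1+\sum_{t\ne u}Y_{vt}z_{t\to v}\Big)-1\Big|\le\sum_{t\ne u}\frac{|Y_{vt}|\pi_{vt}}{1-m_{vu}}W_{vt}\le\langle T,W\rangle.$$

Also $|z_{t\to v}-\pi_t|\le2T_{vt}$, and $T$ has bounded line sums. So $\frac1n\sum_{t\ne u}z_{t\to v}=1+O(1/n)$, and

$$z_{v\to u}\sum_{t\ne u}a_{vt}z_{t\to v}=1+O(\epsilon).\tag{20}$$

By hypothesis $B_{ij}(1-B_{ij})=a_{ij}\alpha_i\alpha_j$ for positive numbers $\alpha_v$. Since $B$ is doubly stochastic, the messages $\hat z_{v\to u}=\alpha_v/(1-B_{vu})$ satisfy (20) with no error.

*Step 4: stability.* Let $\mathsf K$ be the Markov kernel that moves from $v\to u$ to $t\to v$, for $t\ne u$, with probability proportional to $a_{vt}z_{t\to v}$. Put $g=z/\hat z$ on messages sent by rows and $g=\hat z/z$ on messages sent by columns. By (20), $g=(1+O(\epsilon))\mathsf Kg$ on the former, and $1/g=(1+O(\epsilon))\mathsf K(1/g)$ on the latter. The constant $C_1$ makes $\epsilon$ small. Since $\mathsf Kg\cdot\mathsf K(1/g)\ge1$, at every state

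$$g\le(1+C\epsilon)\mathsf Kg,\qquad 1/g\le(1+C\epsilon)\mathsf K(1/g).\tag{21}$$

Call a vertex *ordinary* if all its scores have modulus at most one. All but $2r^2$ vertices are ordinary. For ordinary $t$ we have $a_{vt}\ge1/(en)$, and $z_{t\to v}\ge2/3$ by (13) and (14). The light moves from any state have total weight at most $5/2$. Thus, given that a move uses a light edge, it reaches each admissible ordinary vertex with probability at least $c/n$.

Four consecutive moves use four distinct edges, so one of them is light. From any start, some fixed move among the first four is therefore light with probability at least $1/4$. All moves from an ordinary vertex are light. Follow that move by three or four more through ordinary vertices, according to parity. This shows that for each start there is $k\le8$ such that $\mathsf K^k$ gives mass at least $c/n^2$ to every message from an ordinary row to an ordinary column.

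Iterate the first inequality in (21) from a maximizer of $g$, and the second from a minimizer. The averages of $1-g/\max g$ and of $1-\min g/g$ over these ordinary messages are then both $O(\epsilon)$. Both functions are nonnegative, so both are $O(\epsilon)$ at a common message. Hence $\max g/\min g=1+O(\epsilon)$.

*Step 5: marginals.* We have $B_{ij}/(1-B_{ij})=a_{ij}\hat z_{i\to j}\hat z_{j\to i}$. By Step 4 and (18), the odds ratio is

$$o_{ij}:=\frac{B_{ij}(1-M_{ij})}{M_{ij}(1-B_{ij})}=\chi_{ij}(1+O(\epsilon)).$$

The identity $B-M=(o-1)\circ M\circ(1-B)$ gives $|B-M|\le CM\circ(\epsilon+W)$. Also $M\le C(1/n+T)$ by (14) and (18). So (17) proves the first claim. The second follows from $(1-M_{ij})/(1-B_{ij})=1-M_{ij}+o_{ij}M_{ij}\le C$. ∎

**From Bethe to Rook.** Let $r\le2\log n-C_1$ and $R=R(S)$. By (12), $\|R\|_F\le C$, so only $O(1)$ entries exceed $1/2$. Let $R_{ij}=1-\eta$ be one of them. Choose a row $k$ containing none, and $l\ne j$ with $R_{kl}\ge1/(2n)$. Since $R_{il},R_{kj}\le\eta$, equation (2) gives

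$$e^{2r}\ge\frac{\psi(R_{ij})\psi(R_{kl})}{\psi(R_{il})\psi(R_{kj})}\ge\frac1{8n\eta}.$$

Thus $\eta\ge1/(8n^5)$, and $D=\frac1n\log(1-R)$ has $\|D\|_F\le C\log n/n$. By (2), Lemma 9 applies to $B=R$ at the score $S'=S+\Pi D$. It gives $\|M(S')-R\|_F\le C\epsilon$.

It remains to compare $M(S')$ with $M(S)$. For tangent $Z$ of Frobenius norm one, (19) at $S'$ and $S'\pm Z$ gives $\mathbb E_{S'}\cosh\langle Z,P\rangle\le C$. Therefore $\operatorname{Var}_{S'}\langle Z,P\rangle\le C\|Z\|_F^2$ for all real $Z$. Apply this to the part of $D$ where $R_{ij}\le1/2$, and use the second claim of Lemma 9 on the other entries:

$$\sqrt{\operatorname{Var}_{S'}\langle D,P\rangle}\le\frac Cn+\frac Cn\sum_{R_{ij}>1/2}|\log(1-R_{ij})|\sqrt{1-R_{ij}}\le\frac Cn.$$

Since $|\langle D,P\rangle|\le\sqrt n\|D\|_F=o(1)$, every Gibbs law on the segment from $S$ to $S'$ has density at most $2$ with respect to the law at $S'$. The derivative of $\langle Z,M\rangle$ along that segment is the covariance of $\langle Z,P\rangle$ and $\langle D,P\rangle$. By Cauchy–Schwarz it is $O(\|Z\|_F/n)$. Hence $\|M(S)-R(S)\|_F\le C\epsilon$.

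**Assembly.** We have $\epsilon\asymp\omega_n(r)$ for $\log(\kappa n)\le r\le2\log n-C_1$, and (12) covers all larger radii. For $r\ge1$, use $\mathcal E^\pm_n\le\mathcal E_n$.

For the finitely many $n<n_0$, equation (2) and the implicit function theorem show that $R$ is smooth near zero, with the same linear term as $M$. Taylor's theorem and boundedness give both upper bounds. The direction bound follows as before, because the entries of $R$ stay in a compact subset of $(0,1)$ on the unit ball. ∎

## Appendix C. Lower bounds

**One large entry.** Let $n\ge3$, and let $S_{11}=t$ be the only nonzero score. Then $M_{11}=\varsigma(t)$, where $\varsigma(t)=e^t/(n-1+e^t)$. Write $R_{11}=\varsigma(s)$. By symmetry, the other entries in the first row and column of $R$ equal $u=1/(n-1+e^s)$, and all remaining entries equal $d=(1-u)/(n-1)$. Equation (2) becomes $t=s+D(s)$, where

$$D(s)=\frac1n\log\frac du+\theta\log\frac{1-d}{(n-1)d}.$$

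We have $D(0)=0$, and differentiation gives

$$D'(s)=\frac{e^s(e^s-1)}{n\,(n-2+e^s)\,\big(n-1+\frac1{n-2}+e^s\big)}.\tag{22}$$

So $|D'|\le1/3$, and $D(s)\asymp(e^s-1)^2/n^3$ for $s\le\log n$. For $0<|t|\le\log n$, it follows that $s/t\asymp1$ and $0\le t-s\le C$. Therefore

$$g(t):=M_{11}-R_{11}=\varsigma(t)-\varsigma(s)\asymp e^t(e^t-1)^2/n^4.$$

This proves the raw lower bound for $r\le\log n$. It also gives $g(t)-g(-t)\ge ce^{3t}/n^4$ for $C\le t\le\log n$.

For small $t$, write $D(s)=d_2s^2+d_3s^3+\cdots$. By (22), $d_2=(n-2)/(2n(n-1)^3)$ and $d_3>0$. The cubic Taylor coefficient of $g$ is

$$\varsigma'(0)\big[d_3+d_2(1-2/n-2d_2)\big]\ge c/n^4.$$

The first five derivatives of $n^3D$ and $n\varsigma$ are bounded on $[-2,2]$, uniformly in $n$. Since $g(t)=D(s)\int_0^1\varsigma'(s+vD(s))\,dv$, the fourth derivative of $n^4g$ is uniformly bounded on $[-1,1]$. Hence $g(t)-g(-t)\ge ct^3/n^4$ for $0\le t\le c$.

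The suprema are nondecreasing in $r$. Both lower bounds in (8) now follow for $r\le\frac32\log n$, and for all $r$ when $n<n_0$.

**Disjoint blocks.** Let $n\ge n_0$ and $1\le k\le n/8$. Let $S$ equal $t\in(0,\log n]$ on $k$ diagonal $2\times2$ blocks and zero elsewhere. Then $\|S\|_F=2t\sqrt k$. Put $\lambda=e^t/n$ and $X=e^t-1$. If $z_j\ge0$ is the total $X$-weight of $j$-edge matchings in all blocks but the first, then (4) gives

$$M_{11}=\frac{e^t\sum_jz_j[(n-j-1)!+X(n-j-2)!]}{\sum_jz_j[(n-j)!+4X(n-j-1)!+2X^2(n-j-2)!]}=\frac{\lambda+\lambda^2}{1+4\lambda+2\lambda^2}+O(k/n).$$

By symmetry $R$ takes at most four values: $b\le1/2$ within a block, $b'\le1/2$ between two blocks, $u$ between a block and the outside, and $d$ outside. The line sums give $u=O(1/n)$ and $nd=1+O(k/n)$. If $k>1$, equation (2) gives $\psi(b')\psi(d)=\psi(u)^2$, so $b'=O(1/n)$. Hence $nu=1-2b+O(k/n)$.

The equation $\psi(b)\psi(d)=e^t\psi(u)^2$ now yields $b(1-b)=\lambda(1-2b)^2+O(k/n)$. Equivalently, $1-2b=(1+4\lambda)^{-1/2}+O(k/n)$. Since

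$$(1+4\lambda+2\lambda^2)^2-(1+4\lambda)(1+2\lambda)^2=4\lambda^4,$$

we obtain $M_{11}-R_{11}\ge c\lambda^4-Ck/n$.

At $-S$, both maps have block entries at most $1/n$, by symmetry and monotonicity of gradients of convex functions. Thus

$$\mathcal E_n^\pm(2t\sqrt k)\ge\sqrt k\,(c\lambda^4-Ck/n).$$

For $\frac32\log n\le r\le2\log n$, take $k=1$ and $t=r/2$. The earlier bound $\mathcal E_n^\pm(r)\ge c/n$ absorbs the error term. For $r\ge2\log n$, take $t=\log n$ and $k=\lfloor\min\{r^2/(4\log^2n),c'n\}\rfloor$ with $c'$ small. As $\mathcal E_n\ge\mathcal E_n^\pm$, this completes the proof of Theorem 3. ∎

**Entrywise entropies (Proposition 5).** On four fixed rows and four fixed columns, consider an eight-cycle and a union of two four-cycles. In each case give the edges score $t$, with $|t|\le1$, and all other entries score zero.

Split the entries into five classes: edges, nonedges of the $4\times4$ corner, and the three remaining rectangles. Both graphs are two-regular, so averaging within classes preserves feasibility and the linear term. By strict concavity, the optimizer is constant on classes. The reduced problems for the two graphs coincide, so the optimizer assigns their edges the same value.

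The matching polynomials of the two graphs are $1+8X+20X^2+16X^3+2X^4$ and the same polynomial plus $2X^4$. Let $X=e^t-1$, and let $Z(t)$ be $\operatorname{per}(e^S)/n!$ for the eight-cycle. By (4), $Z=1+O(1/n)$ and $Z'=O(1/n)$. By edge transitivity, the exact edge marginals differ by

$$\frac18\frac{d}{dt}\log\Big(1+\frac{2\ell_4X^4}{n^4Z(t)}\Big)=(1+O(1/n))\frac{e^t(e^t-1)^3}{n^4}.$$

This has opposite signs at $t$ and $-t$. At $t=r/3$, the two exact signed values therefore differ by at least $cr^3/n^4$. The common approximate value misses one of them by at least half that amount. ∎

## Appendix D. Normalized scores

**Operator-norm bound (Theorem 6).** Constants may depend on $K$. Use Appendix A with the tangent matrix $Y=E:=B-U$, so that $Q=x^\top Ey$. Put $\sigma=\|E\|_{\rm op}$.

The van der Waerden bound $\operatorname{per}B\ge n!/n^n$ [9, 10] says that $f\ge1$. With (11), it gives $\mu\ge1/2$ for large $n$. Hence $|\mathbb E_*X|\le C\|X\|_{L^2}$, and in particular $\|\pi\|_{\max}\le C$.

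Checking monomials shows that $\mathbb E[(\zeta-1)\Phi(\zeta)]=-\mathbb E[\zeta\Phi'(\zeta)]$ for entire $\Phi$. Applying this once and twice gives

$$p_i=-\mathbb E_*[\zeta_i(Ey)_i],\qquad s_{ij}=E_{ij}\pi_{ij}+t_{ij},\qquad t_{ij}:=\mathbb E_*[\zeta_i\zeta_j(Ey)_i(E^\top x)_j].$$

Testing $p$ against a unit vector and conditioning on $x$ gives $\|p\|_2\le C\sigma$. Similarly $\|q\|_2\le C\sigma$. We claim that

$$\|t-E\circ E\|_F\le C\sigma^2.\tag{23}$$

Test against $Z$ with $\|Z\|_F=1$, and expand $\zeta_i\zeta_j=1+x_i+y_j+x_iy_j$.

- The term $1$ gives $y^\top E^\top ZE^\top x$, whose $L^2$ norm is $3\|E^\top ZE^\top\|_F\le3\sigma^2$.
- The term $x_i$ gives $(x\circ ZE^\top x)^\top Ey$. Conditioning on $x$ bounds its second moment by $C\sigma^2\,\mathbb E\|ZE^\top x\|_2^2\le C\sigma^4$. The term $y_j$ is symmetric.
- The term $x_iy_j$ gives $\sum Z_{ij}u_{ij}v_{ij}$, where $u_{ij}=x_i(E^\top x)_j$ and $v_{ij}=y_j(Ey)_i$. The matrices $u,v$ are independent, each has mean $-E$, and $\mathbb E|v_{ij}|^2\le C\sigma^2$. For fixed complex $A$, the quadratic form $\sum A_{ij}u_{ij}=x^\top AE^\top x$ has variance at most $C\sigma^2\|A\|_F^2$, and likewise for $v$. Writing $u\circ v-E\circ E=(u+E)\circ v-E\circ(v+E)$ shows that this term is within $C\sigma^2$ of $\langle Z,E\circ E\rangle$ in $L^2$.

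This proves (23). In particular $\|t\|_{\max}\le C\sigma^2$ and $\|s\|_{\max}+\|\pi-1\|_{\max}\le C\sigma$, so Lemma 8 applies when $c_K$ is small. Direct substitution gives

$$\pi_{ij}(1-m_{ij})-\pi_i\pi_j=(t_{ij}-E_{ij}^2)+E_{ij}^2(1-\pi_{ij}^2)-p_iq_j-E_{ij}\pi_{ij}(p_i+q_j+t_{ij}).$$

Every row and column of $E$ has norm at most $\sigma$, and $\|E\|_F\le K$. Each term on the right therefore has Frobenius norm $O(\sigma^2)$, and so does $\log\chi$.

Next, $\|\Gamma\|_F\le C\|E\|_F^2/n\le C\sigma^2$. This follows from Proposition 2 if $\|E\|_F\le c_1$, and from Lemma 8 otherwise. We conclude that

$$\|\Delta\|_F\le C\sigma^2,\qquad\|w-1\|_{\max}\le C(\sigma+1/n).\tag{24}$$

Lemma 1 with $\beta=2\|B\|_{\max}\le2(\sigma+1/n)$ finishes the proof. ∎

**Random momenta (Corollary 7).** All estimates below hold with probability tending to one. Put $A=e^{G/\rho}/(n\,\mathbb Ee^{G_{11}/\rho})$. Since $\|G\|_{\max}=O(\sqrt{\log n})$, every entry of $A$ is $n^{-1+o(1)}$. All moments of $e^{G_{11}/\rho}$ are finite, so all line sums of $A$ are $1+O(n^{-1/2+o(1)})$.

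By the law of large numbers, $\|A-U\|_F$ tends to a positive constant. A square matrix with i.i.d. centered entries of finite fourth moment has expected operator norm $O(\sqrt n)$ [13]. Hence $\|A-U\|_{\rm op}\le n^{-1/2+o(1)}$.

We have $\mathrm{RMS}(\Pi G)=1+O(n^{-1+o(1)})$. So $e^S$ is a diagonal scaling of a matrix $A'=A\circ(1+O(n^{-1+o(1)}))$. Let its line sums lie in $[1-\epsilon,1+\epsilon]$ and its entries be at least $b/n$, where $\epsilon/b\le n^{-1/2+o(1)}$. Write $B_{ij}=u_iA'_{ij}v_j$ with $\max_jv_j=1$, and let $\bar v$ and $v_0$ be the mean and minimum of $v$. The row equations give

$$v_0(1-\epsilon)+b(\bar v-v_0)\le1/u_i\le1+\epsilon-b(1-\bar v).$$

The column equations at the maximum and minimum of $v$ then give $1-\bar v\le2\epsilon/b$ and $\bar v-v_0\le2\epsilon/b$. Hence $B=A\circ(1+O(n^{-1/2+o(1)}))$, and $\|B-A\|_F\le n^{-1/2+o(1)}$.

Theorem 6 now applies with $\sigma\le n^{-1/2+o(1)}$ and $\|B\|_{\max}=n^{-1+o(1)}$. It gives the first bound, at both $S$ and $-S$.

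By (24), $\|M-A\|_F=o(1)$. The matrices $A$ built from $G$ and $-G$ have Frobenius distance tending to a positive constant, because $G_{11}$ is nonconstant. So $\|A_M(S)\|_F$ is bounded below, which gives the bound on $\delta$.

Finally, $\Pi\log w=\Delta-\theta\,\Pi\log(1-M)$ is within $o(1)$ of $B-U$ in Frobenius norm. Since $\|w-1\|_{\max}=o(1)$, the norm $\|w-1\|_F$ is bounded below. Therefore

$$\|M-B\|_F=\|B\circ(w-1)\|_F\ge\min_{ij}B_{ij}\,\|w-1\|_F\ge n^{-1-o(1)}.\qquad\blacksquare$$
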